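\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}[lemm]{Proposition}
\newtheorem{coro}[lemm]{Corollary}
\newtheorem{theomain}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[lemm]{Definition}
\newtheorem{rema}[lemm]{Remark}
\newtheorem{exem}[lemm]{Example}
\newenvironment{important}{\begin{center}\begin{minipage}{.8\linewidth}\itshape}{\end{minipage}\end{center}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\clip}{clip}

\title{Chaos in iterative voting with rational voters: neutral polyhedral rules and universality in Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
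\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} When voters repeatedly adjust their ballots to the latest poll, can the successive winners be predicted? Kloeckner found numerical evidence of chaos for one heuristic in Approval Voting, and conjectured that chaos is not uncommon.

We prove that it occurs under every anonymous and neutral voting rule with at least three candidates that is defined by finitely many linear inequalities, whatever the finite set of ballots. Fix such a rule, and fix the fraction of voters who revise after each poll, strictly between $0$ and $1$. There is an open set of electorates, made of voters with fixed ballots and of a small bloc of expected-utility maximizers, whose sequence of winners has positive entropy from almost every initial state. The strategic voters ascribe to polls a truncated Gaussian error, whose covariance we choose according to the rule. Up to scale, almost every covariance works for the usual rules, and every covariance works for Approval Voting, Range Voting and the positional rules other than Plurality.

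For Approval Voting with Gumbel errors and only rational voters, we also prove an analogue of the Sonnenschein--Mantel--Debreu theorem. It implies that with $d+2$ candidates, every smooth self-map of the $d$-dimensional ball appears as a subsystem of the Polling Dynamics.
\end{abstract}

\section{Introduction}

\paragraph*{Polls and strategic voting.}

The theorems of Gibbard \cite{Gib73} and Satterthwaite \cite{Sat75} say that with three candidates, no reasonable voting rule spares voters from thinking about the ballots of others. In a large election they learn about these ballots from polls. A poll changes their intentions, and the new intentions change the next poll. The theory of voting equilibria \cite{MW93,Las09} describes the rest points of this process, and is predictive to the extent that the process settles down.

Kloeckner \cite{Klo20} studied this \emph{Polling Dynamics} on a continuous space of states, and exhibited robust cycles under several voting rules. He also proposed a heuristic for Approval Voting under which the sequence of winners appears, numerically, to have positive entropy. A cycle can be extrapolated once it has been observed, whereas a sequence of positive entropy keeps producing new information forever. He gave no proof of chaos, and conjectured that it is not uncommon.

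\paragraph*{Who is to blame for chaos?}

Three explanations of that example come to mind. It might be due to the voters, whose heuristic is not derived from any optimization. It might be due to synchronicity, since everyone reacts to every poll. Or it might be a defect of Approval Voting, to be cured by a better ballot or a better way of counting. Our purpose is to show that chaos survives when all three are addressed at once.

\paragraph*{Description of the main results.}

We consider all anonymous rules defined by finitely many linear inequalities on the shares of the ballots, and call them \emph{polyhedral}. Some voters are committed to a fixed ballot. The others believe that the election will be the last poll plus a centered, truncated Gaussian error, and maximize their expected utility. After each poll, a proportion $\lambda\in(0,1)$ of them keep their previous ballot.

Our first result (Theorem \ref{t:main} in Section \ref{s:main}) is a dynamical counterpart to the Gibbard--Satterthwaite theorem.
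\begin{important}
For every neutral polyhedral rule with at least three candidates and every $\lambda\in(0,1)$, there is an open set of electorates whose sequence of winners has positive entropy from almost every initial state.
\end{important}
The proof shows that neutrality forces three winning regions to meet in codimension two. Near such a meeting we find, for a suitable error, a voter who hesitates between two ballots, each of which becomes less attractive to her when others choose it. A bloc of such voters overreacts to the polls, and inertia turns the overreaction into chaos.

In Theorem \ref{t:main} the covariance of the error is chosen with the rest of the electorate. For the usual rules this freedom is not needed (Theorem \ref{t:usual} in Section \ref{s:usual}). Up to scale, almost every covariance can be prescribed for Plurality, Instant Run-Off, Maximin, Kemeny, Schulze and Ranked Pairs. Every covariance can be prescribed for Approval Voting, Range Voting, and all positional rules other than Plurality.

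These two theorems rely on committed voters, and the oscillations they produce are small compared to the error that voters expect. In Section \ref{s:approval} we remove both restrictions for Approval Voting with Gumbel errors. There, the next score of a candidate depends only on the gaps between her \emph{rivals}. Theorem \ref{t:approval} shows that in close races this is the only constraint on a smooth response to polls. With $d+2$ candidates we can thus embed any smooth self-map of the $d$-dimensional ball. With three candidates, the lead can pass between the Condorcet winner and the Condorcet loser with the statistics of a fair coin. With five, chaos is observed for an open set of smooth distributions of utilities.

\paragraph*{Brief overview of the literature.}

Iterative Plurality converges under various assumptions \cite{MPRJ17,Mei15}, while cycles have been found, one rule at a time, for many other systems \cite{LR16,KSLR17}. Weigel, Berriaud and Wattenhofer \cite{WBW26} recently obtained arbitrarily long cycles for synchronous Plurality with trembling-hand beliefs; their state space is finite, so all orbits are eventually periodic. Our voters follow the pivotal calculus of Myerson and Weber \cite{MW93}, whose stability under polling was studied by Fey \cite{Fey97} for Plurality. The ``chaos'' of McKelvey \cite{McK76} and the entropy of Meyer and Brown \cite{MB98} concern the many outcomes that different agendas can produce. Here nobody chooses an agenda, and the process is deterministic. We know of no earlier proof that the winners of a Polling Dynamics have positive entropy.

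Several of our tools come from elsewhere. Polyhedral rules are essentially the hyperplane rules of \cite{MPR13}, and places where three outcomes meet are central to the quantitative Gibbard--Satterthwaite theorem of \cite{IKM12}. It is known from the cobweb model that a monotone response combined with partial adjustment can be chaotic \cite{Hom94}, and robust chaos in piecewise smooth maps goes back at least to \cite{BYG98}. Theorem \ref{t:approval} is in the spirit of the indeterminacy theorems for excess demand \cite{Deb74} and optimal growth \cite{BM86}. It uses the inversion of the hemispherical transform \cite{Rub99}, which was applied to binary choice in \cite{GK13}.

\section{Polling dynamics of rational voters}\label{s:model}

\subsection{Voting rules}

Let $A$ be a set of $m$ candidates and $\mathcal{B}$ a finite set of ballots, on which we put no structure. A \emph{tally} is an element of the simplex $\Delta=\Delta(\mathcal{B})$, giving the share of each ballot. We identify ballots with the vertices of $\Delta$, and denote by $V$ the vector space spanned by differences of tallies.

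An anonymous \emph{voting rule} is a Borel map $W:\Delta\to A$. It is \emph{polyhedral} if there are finitely many affine hyperplanes such that $W$ is constant on each \emph{chamber}, i.e.\ on each component of their complement in the interior of $\Delta$. It is \emph{neutral} if the symmetric group of $A$ acts on $\mathcal{B}$ in such a way that $W(gs)=gW(s)$ for all $g$ and almost all $s$. Ties may thus be broken arbitrarily.

\subsection{Electorates}

A strategic voter has a utility vector $u\in\RR^A$. When the poll is $s$, she believes that the final tally will be $s+Z$. We take $Z$ to be Gaussian, truncated so that $s+Z$ remains a tally. Precisely, fix a smooth function $\psi:\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Given a positive definite covariance $\Sigma$ on $V$ and $M>0$, the \emph{error with parameters $(\Sigma,M)$} has a density proportional to
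\[ e^{-q(x)/2}\,\psi\big(q(x)/M^2\big),\qquad q(x)=x^{\mathsf T}\Sigma^{-1}x .\]
The expected utility
\[E_u(s)=\mathbb{E}\big[u_{W(s+Z)}\big]\]
is smooth in $s$ and linear in $u$. A voter of small weight who replaces $B$ by $B'$ moves the tally in the direction $B'-B$. Her \emph{best ballot} is therefore the one maximizing $\dd E_u(s)(B-s)$, ties being broken by a fixed order on $\mathcal{B}$.

\begin{defi}
An \emph{electorate} is a tuple $(\lambda,\mu,\sigma,u^0,u^1,\Sigma,M)$, where $\lambda,\mu\in(0,1)$, with the following meaning.
\begin{itemize}
\item A share $1-\mu$ of the voters are \emph{committed} to fixed ballots, whose tally $\sigma$ is interior to $\Delta$. Under a ranked rule, they can be thought of as sincere voters.
\item A share $\mu$ are strategic. Their utilities are uniformly distributed on the segment $[u^0,u^1]\subset\RR^A$, and their error has parameters $(\Sigma,M)$.
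\item The \emph{inertia} $\lambda$ is the proportion of strategic voters who ignore a given poll.
\end{itemize}
A \emph{state} is the tally $p\in\Delta$ of the strategic voters. It gives the poll $s(p)=(1-\mu)\sigma+\mu p$ and the winner $W(s(p))$. We require the support of $s(p)+Z$ to be interior to $\Delta$ for all $p$. Denoting by $R(s)\in\Delta$ the distribution of the best ballots of strategic voters at the poll $s$, the \emph{Polling Dynamics} is
\[\Phi:\Delta\to\Delta,\qquad \Phi(p)=\lambda p+(1-\lambda)R(s(p)).\]
\end{defi}

This is the aggregate form of a continuous-space Polling Dynamics in the sense of \cite{Klo20}. Electorates form an open subset of a finite-dimensional space.

\subsection{Unpredictability}

The \emph{winners word} $\omega(p)$ is the sequence of the winners of $p,\Phi(p),\Phi^2(p),\dots$

\begin{defi}
The map $\Phi$ is \emph{unpredictable} if there are $C,h>0$ such that, for all $n$ and every word $w\in A^n$,
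\[\Leb\{p\in\Delta \mid \omega(p)\text{ starts with }w\}\le Ce^{-hn}.\]
An electorate is \emph{robustly unpredictable} if the Polling Dynamics of all electorates in a neighborhood of it are unpredictable, and so are all maps $\Delta\to\Delta$ close enough to its own Polling Dynamics in Lipschitz norm.
\end{defi}
The Lipschitz norm is the sum of the supremum norm and the Lipschitz constant. Let $P_n^\ell(\omega)$ be the empirical distribution of the subwords of length $\ell$ in the first $n$ letters of $\omega$, and let $H$ be the Shannon entropy. Chaos is measured in \cite{Klo20} by
\[h_{\mathrm{KS}}(\omega)=\lim_{\ell\to\infty}\frac1\ell\limsup_{n\to\infty}H\big(P_n^\ell(\omega)\big).\]

\begin{lemm}\label{l:entropy}
If $\Phi$ is unpredictable with exponent $h$, then $h_{\mathrm{KS}}(\omega(p))\ge h$ for almost every $p\in\Delta$.
\end{lemm}

\begin{proof}
Fix $\ell$ and $h'<h$, and let $w\in A^n$ satisfy $H(P_n^\ell(w))\le \ell h'$. Sorting subwords by their position modulo $\ell$ writes $P_n^\ell(w)$ as a convex combination of $\ell$ empirical distributions of non-overlapping blocks. By concavity, one of these has entropy at most $\ell h'$. It is the distribution of at most $e^{nh'}$ sequences of blocks. Counting the offset, the leftover letters and the distribution, there are at most $\ell m^{2\ell}(n+1)^{m^\ell}e^{nh'}$ such words $w$. By the Borel--Cantelli lemma, almost every $\omega(p)$ starts with such a word for only finitely many $n$.
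\end{proof}

\section{Chaos under neutral polyhedral rules}\label{s:main}

\begin{theomain}\label{t:main}
Let $W$ be a neutral polyhedral voting rule with $m\ge3$ candidates, and let $\lambda\in(0,1)$. There exist robustly unpredictable electorates with inertia $\lambda$ and an arbitrarily small share of strategic voters. For all electorates near such a one, the winners word has positive entropy from almost every initial state.
\end{theomain}

The proof takes up this section. We reduce to a planar picture, find a negative feedback in that picture, and then turn the feedback into chaos.

\subsection{Junctions}

A \emph{labelled plane} $L$ is a division of $\RR^2$ into sectors by finitely many \emph{rays} from the origin, each sector being labelled by a candidate and adjacent sectors having distinct labels. We write $L(x)$ for the label at $x$.

\begin{defi}
A \emph{junction} of $W$ consists of an interior tally $s^*$, a linear surjection $\pi:V\to\RR^2$ and a labelled plane $L$ with at least three distinct labels, such that $W(s^*+x)=L(\pi x)$ for almost every small $x$. Its \emph{ballot polygon} is $K=\pi(\Delta-s^*)$. The junction is \emph{simple} if $L$ has exactly three sectors.
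\end{defi}

\begin{lemm}\label{l:junction}
Every neutral polyhedral rule with $m\ge3$ has a junction.
\end{lemm}

\begin{proof}
Enlarge the family of hyperplanes so that it is invariant under the symmetric group. Call \emph{facets} and \emph{ridges} its cells of codimension one and two in the interior of $\Delta$. Near a point of a ridge, $W$ factors almost everywhere through a labelled plane. Suppose that there is no junction, so that the chambers around any ridge have at most two labels.

Join two chambers if they have the same label and share a facet or a ridge, and call \emph{territories} the classes of the generated equivalence relation. At most two territories surround any ridge. Let $\Gamma$ be the graph on territories in which two distinct territories are adjacent when a facet separates them. It is finite and connected, and we claim that it is a tree.

Let $XY$ be an edge of $\Gamma$, and mark all the facets separating $X$ from $Y$. A path that turns around a ridge, starting and ending in the same territory, crosses an even number of marked facets. Since $\Delta$ is convex, any loop in general position can be contracted while avoiding the cells of codimension at least three. Passing a ridge does not change the parity, so every such loop crosses an even number of marked facets. If $XY$ belonged to a cycle of $\Gamma$, we could follow that cycle by a loop, crossing one facet for each edge and moving within each territory by the joins above. This loop would cross an odd number of marked facets. The claim follows.

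The symmetric group acts on the tree $\Gamma$ and preserves its center, which is a vertex or an edge. It thus preserves a set of one or two candidates, which is impossible when $m\ge3$.
\end{proof}

\subsection{Brakes}

Fix a junction. A \emph{normal} to an edge $e$ of $K$ is a linear form $\nu$ whose maximum on $K$ is attained exactly on $e$. We say that $e$ \emph{faces} a vector $\tau$ if $\nu(\tau)>0$. Since $K$ is bounded, every nonzero vector is faced by some edge; equivalently, every open half-plane of linear forms contains a normal. We always denote by $d$ a nonzero vector parallel to $e$, and by $\one_a\in\RR^A$ the indicator of the candidate $a$.

Given a centered, non-degenerate Gaussian vector $G$ in the plane, set $U_u(x)=\mathbb{E}[u_{L(x+G)}]$. The following definition makes sense for any family of $C^2$ functions $U_u$ depending linearly on $u$.

\begin{defi}
A \emph{brake} consists of a point $x\neq0$ on a ray of $L$, an edge $e$ of $K$ and a utility vector $u$ such that
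\begin{enumerate}[label=(\roman*)]
\item $e$ is not parallel to the ray,
\item $\dd U_u(x)$ is a normal to $e$,
\item $\partial_d^2U_u(x)<0$,
\item $\partial_dU_v(x)\neq0$ for some $v\in\RR^A$.
\end{enumerate}
\end{defi}
In words, at a poll where two candidates are tied, the voter $u$ hesitates between the two ends of $e$. The choice can change the winner, and the more voters choose one end, the more she prefers the other. Condition (iv) says that the choice depends on her utilities.

\begin{rema}\label{r:stable}
Brakes are stable. If the first and second derivatives at $x$ of another family $\tilde U$ are close to those of $U$, replace $u$ by $u+\zeta v$ with $\zeta=-\partial_d\tilde U_u(x)/\partial_d\tilde U_v(x)$, which is small. The new differential vanishes on $d$ and is close to a normal to $e$. As we are in a plane, it is a normal to $e$. The other conditions are open.
\end{rema}

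Our first source of brakes is a voter who fears a distant third candidate.

\begin{lemm}\label{l:far}
Endow the plane with the Euclidean structure for which $G$ is standard. Let $\tau$ be the unit vector of a ray separating the labels $a$ and $b$, and let $C$ be the closure of the region of a third label $c$. Assume that $C$ has a unique point $y$ nearest to $\tau$, and that some edge $e$ facing $\tau$ is not orthogonal to $\xi=\tau-y$. Then there is a brake at $t\tau$ for all large $t$.
\end{lemm}

\begin{proof}
Write $P_a=U_{\one_a}$ and $P_c=U_{\one_c}$. Let $z$ be a random point of $C$ with density proportional to $\exp(-t^2|z-\tau|^2/2)$. Since $C$ is a cone, differentiating under the integral gives, at the point $t\tau$,
\[\nabla P_c=tP_c\,\mathbb{E}[z-\tau],\qquad
\partial_d^2P_c=P_c\big(t^2\,\mathbb{E}\langle z-\tau,d\rangle^2-|d|^2\big).\]
As $t\to\infty$, Laplace's method shows that $z\to y$ in $L^2$, because $y$ is the unique nearest point and $C$ is the closure of its interior. Hence
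\[\nabla P_c=-tP_c\,(\xi+o(1)),\qquad \partial_d^2P_c=t^2P_c\,(\langle\xi,d\rangle^2+o(1)).\]
In a ball around $t\tau$ of radius proportional to $t$, the region of $a$ coincides with a half-plane. So $\nabla P_a$ tends to a nonzero vector $\tau^\perp$ orthogonal to $\tau$, and the Hessian of $P_a$ tends to $0$.

Since $C$ is a cone, $\langle\xi,y\rangle=0$, so that $\langle\xi,\tau\rangle=|\xi|^2>0$. A normal to $e$ can thus be written $\nu=\zeta\tau^\perp+\gamma\xi$, and $\gamma>0$ because $e$ faces $\tau$. There are then $\zeta_t\to\zeta$ and $\gamma_t\to\gamma$ such that
\[u=\zeta_t\one_a-\frac{\gamma_t}{tP_c(t\tau)}\one_c\]
satisfies $\nabla U_u(t\tau)=\nu$. For large $t$,
\[\partial_d^2U_u(t\tau)=o(1)-\gamma_t\,t\,(\langle\xi,d\rangle^2+o(1))<0.\]
Finally $\nu(d)=0<\nu(\tau)$ gives (i). It also gives $\langle\tau^\perp,d\rangle\ne0$, hence (iv) with $v=\one_a$.
\end{proof}

\begin{exem}
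In three-candidate Approval Voting, $K$ is a hexagon. One of the edges facing $\tau$ joins the ballots $\{a\}$ and $\{a,b\}$. With symmetric errors, the corresponding voter slightly prefers $a$ to $b$ and strongly dislikes $c$. She approves of $b$ as a protection against $c$ only as long as too few others do. This is a form of the Burr dilemma \cite{Nag07}, which also underlies the chaotic heuristic of \cite{Klo20}.
\end{exem}

The hypothesis of Lemma \ref{l:far} can fail, so we need a second construction. It uses an error dominated by a swing of opinion along one direction.

\begin{prop}\label{p:brake}
Every junction has a brake for some Gaussian vector $G$.
\end{prop}

\begin{proof}
\emph{First case: $L(-x)=L(x)$ almost everywhere.} Take any ray $\tau$ and a third label $c$. Its region $C$ is symmetric, so the component of $\RR^2\setminus C$ containing $\tau$ is a sector smaller than a half-plane. Its two boundary rays are not parallel. Let $e$ be an edge facing $\tau$, and name these rays $\tau',\tau''$ so that $e$ is not parallel to $\tau'$. Choose the Euclidean structure, hence $G$, so that $\tau$ makes angles of $30^\circ$ with $\tau'$ and $60^\circ$ with $\tau''$. The point of $C$ nearest to $\tau$ is its projection on $\tau'$. Thus $\xi$ is orthogonal to $\tau'$ and not to $e$, and Lemma \ref{l:far} applies.

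\emph{Second case: $L(x)\ne L(-x)$ on an open set.} Choose linear coordinates $(x_1,x_2)$ such that no ray and no edge is vertical, and such that $a=L(0,1)$ differs from $b=L(0,-1)$. Let $c$ be a third label. The rays are spanned by vectors $\tau_j=\epsilon_j(1,k_j)$ with $\epsilon_j=\pm1$. Let $w_j(u)$ be the jump of $u_L$ when the $j$-th ray is crossed counterclockwise, so that $\sum_jw_j(u)=0$. If $g$ is the density of $G$, then
\[\partial_dU_u(x)=\sum_jw_j(u)\det(\tau_j,d)\int_0^\infty g(x-r\tau_j)\,\dd r,\qquad \det(\tau_j,d)=\epsilon_j(d_2-k_jd_1).\]
Take $g$ proportional to $\exp(-(x_1^2+\delta x_2^2)/2)$, divide by $\sqrt{2\pi}\,g(0)$, and let $\delta\to0$. The $j$-th integral converges, with its first derivatives, to $N(\epsilon_jx_1)$, where $N$ is the standard normal distribution function. Since $-N(-x_1)=N(x_1)-1$, the limit of the normalized differentials is
\[\dd\bar U_u(x)=\Lambda_u+N(x_1)\chi(u)\,\dd x_1,\]
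where
\[\Lambda_u(d)=-\sum_{j:\,\epsilon_j=-1}w_j(u)(d_2-k_jd_1),\qquad \chi(u)=-\sum_jw_j(u)k_j .\]
By Remark \ref{r:stable}, it suffices to find a brake for $\bar U$.

We have $\Lambda_u(0,1)=u_a-u_b$. Each sector labelled $c$ lies on one side of the vertical axis, so the slope increases when we go through it counterclockwise. Therefore $\chi(\one_c)>0$, and $\dd\bar U_{\one_c}=\gamma(x_1)\dd x_1$ with $\gamma$ strictly increasing. Pick a sector labelled $c$, and an abscissa $x_1\ne0$ on its side with $\gamma(x_1)\neq0$. Set
\[v=\one_a-\frac{\chi(\one_a)}{\chi(\one_c)}\one_c .\]
Then $\chi(v)=0$ and $\Lambda_v(0,1)=1$, so $\Lambda_v$ is independent from $\dd x_1$. At all points of abscissa $x_1$, the vector $u=-\one_c+\zeta v$ satisfies
\[\dd\bar U_u=-\gamma(x_1)\dd x_1+\zeta\Lambda_v,\qquad \partial_d^2\bar U_u=-N'(x_1)\chi(\one_c)\,d_1^2 .\]
As $\zeta$ runs over $\RR$, the positive multiples of these differentials fill an open half-plane. For some $\zeta$ we thus get a normal to an edge $e$, which is (ii). As $e$ is not vertical, (iii) holds. As this normal is not proportional to $\Lambda_v$, (iv) holds. Finally, the two boundary rays of the chosen sector are not parallel, so one of them is not parallel to $e$. We take for $x$ its point of abscissa $x_1$.
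\end{proof}

\subsection{A robustly unpredictable map}

The dynamics produced by a brake will be close to a skew tent map. We need the winners, and not only the states, to be unpredictable, and we need this to survive perturbations. The parameters are chosen accordingly. Given $\lambda\in(0,1)$, fix $\kappa$ and $\theta$ with
\begin{equation}\label{e:param}
\frac{1+\lambda}{\lambda^2}<\kappa<\frac{1+\lambda+\lambda^2}{\lambda^2},\qquad 1<\theta<\frac1\lambda,
\end{equation}
and write $\clip(t)=\min(1,\max(0,t))$.

\begin{lemm}\label{l:tent}
Fix affine coordinates $(y,z)\in\RR\times\RR^{\dim\Delta-1}$ on $\Delta$, a linear form $\varphi(z)$ and candidates $a\ne b$. There is $\delta>0$ with the following property. Assume that $\Phi:\Delta\to\Delta$ has the form
\[\Phi(p)=\big(\lambda y+(\kappa+\lambda)\clip(1-Y(p)),\ \lambda z\big)+\varepsilon(p),\]
where $Y-y$ and $\varepsilon$ have Lipschitz norm at most $\delta$. Assume that the winner is almost everywhere $a$ on $\{F<0\}$ and $b$ on $\{F>0\}$, where $|F-(y-\theta+\varphi(z))|\le\delta$. Then $\Phi$ is unpredictable.
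\end{lemm}

\begin{proof}
\emph{Step 1: a trapping box.} Let $T(y)=\lambda y+(\kappa+\lambda)\clip(1-y)$. On $[0,1]$ it equals $\lambda+\kappa(1-y)$, and on $[1,\infty)$ it equals $\lambda y$. Negative values of $y$ increase by at least $\kappa$, and $T\ge\lambda$ on $[0,\infty)$, so every orbit of $T$ reaches $[\lambda,1]$. By \eqref{e:param}, $1<T(\lambda)<\lambda^{-2}$. Choose $y_-\in(0,\lambda)$ and $y_+$ with $T(y_-)<y_+<\lambda^{-2}$. Then $T$ maps $[y_-,y_+]$ into its interior.

Let $3\gamma=\min(\theta-1,\lambda^{-1}-\theta)$, choose $r>0$ such that $|\varphi(z)|\le\gamma$ when $|z|\le r$, and set $\Omega=[y_-,y_+]\times\{|z|\le r\}$. The continuous map $(y,z)\mapsto(T(y),\lambda z)$ sends $\Omega$ into its interior, and by compactness its $n^*$-th iterate sends $\Delta$ there too, for some $n^*$. So for $\delta$ small, $\Phi(\Omega\cap\Delta)\subset\Omega$ and $\Phi^{n^*}(\Delta)\subset\Omega$. In $\Omega$, the winner is almost everywhere $a$ when $y\le1+\gamma$, and $b$ when $y\ge\lambda^{-1}-\gamma$.

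On each of the sets $\{Y\le0\}$, $\{0<Y<1\}$ and $\{Y\ge1\}$, the map $\Phi$ differs from an invertible affine map by an $O(\delta)$-Lipschitz map. Hence $\Leb(\Phi^{-1}X)\le C\Leb(X)$ for all Borel sets $X$. It therefore suffices to prove the estimate for initial states in $\Omega$, and we may ignore the null set where the winner is exceptional.

\emph{Step 2: the winners restrict the itinerary.} In $\Omega$ we have $Y>0$. Call a state \emph{active} if $Y<1$, and \emph{passive} otherwise. At a passive state, $y$ is replaced by $\lambda y+O(\delta)$. Since $\lambda^2y_+<1$, there are never three passive states in a row. The active times $n_0<n_1<\dots$ of an orbit thus satisfy $n_0\le2$, and the gaps $g_i=n_{i+1}-n_i$ lie in $\{1,2,3\}$.

If $g_i=1$, then $y<1+\delta$ at time $n_i+1$, and the winner at that time is $a$. If $g_i=3$, the states at times $n_i+1$ and $n_i+2$ are passive. Then $y\ge\lambda^{-1}-O(\delta)$ at time $n_i+1$, and the winner at that time is $b$. So once the winners word and $n_i$ are known, $g_i$ is confined either to $\{1,2\}$ or to $\{2,3\}$.

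\emph{Step 3: expansion.} By \eqref{e:param} we can fix $\kappa'\in(1,\kappa)$ such that
\[\beta:=\frac{\lambda^{-1}+\lambda^{-2}}{\kappa'}<1.\]
Consider two states with the same coordinate $z$ and the same active times $n_0,\dots,n_j$. Between times $n_i$ and $n_{i+1}$, the difference of their orbits is multiplied by $\operatorname{diag}(-\kappa\lambda^{g_i-1},\lambda^{g_i}I)$, up to a relative error $O(\delta)$. If its $y$-component dominates its $z$-component at time $n_i$, then for $\delta$ small it still does at time $n_{i+1}$, and it has grown by a factor at least $\kappa'\lambda^{g_i-1}$. Domination holds at time $n_0$, when the $y$-component is at least $\lambda^2/2$ times the initial distance. As $\Omega$ is bounded, the initial distance is at most
\[C\prod_{i<j}\big(\kappa'\lambda^{g_i-1}\big)^{-1}.\]

Now fix a word $w$ of length $3j+1$, which covers the times $n_i+1$ for $i<j$. On a line $\{z=\text{const}\}$, the states with given active times $n_0,\dots,n_j$ form a set whose length obeys the above bound. We sum over $g_{j-1},\dots,g_0$ in turn. By Step 2, the values of each gap that are compatible with $w$ contribute a factor at most $\beta$. The states of the line whose winners word starts with $w$ thus have length at most $3C\beta^j$. Fubini's theorem gives unpredictability, with $h=-\frac13\log\beta$.
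\end{proof}

\subsection{From a brake to an electorate}

\begin{prop}\label{p:electorate}
Let $W$ have a junction, and let $\Sigma$ be a covariance on $V$ such that the planar Gaussian of covariance $\pi\Sigma\pi^{\mathsf T}$ has a brake. Let $\lambda\in(0,1)$. For all large $M$, then all small $\eta>0$, then all small $\mu>0$, there is a robustly unpredictable electorate of the form $(\lambda,\mu,\sigma,u^0,u^1,\eta^2\Sigma,M)$.
\end{prop}

\begin{proof}
Let $Z$ be the error with parameters $(\Sigma,M)$. As $M\to\infty$, its density and the first two derivatives of this density converge in $L^1$ to their Gaussian counterparts. By Remark \ref{r:stable}, for large $M$ the family $U^M_u(x)=\mathbb{E}[u_{L(x+\pi Z)}]$ has a brake $(x,e,u)$. The error with parameters $(\eta^2\Sigma,M)$ is $\eta Z$, and $L$ is invariant under dilations. So for small $\eta$,
\[E_u(s)=U_u^M\big(\pi(s-s^*)/\eta\big)\]
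for all $u$ and all $s$ in a fixed neighborhood of $s^*$. Put $s_0=s^*+\eta\tilde x$, where $\pi\tilde x=x$.

\emph{The best ballots.} Ballots with the same projection in $K$ are tied for all voters. Let $B,B'$ be the first ballots, in the tie-breaking order, that project to the two ends of $e$, and let $D=B'-B$. By (iii) and (iv) there is $v$ with
\[\partial_DE_v(s_0)=-\partial_D^2E_u(s_0)>0.\]
The function $\zeta(s)=-\partial_DE_u(s)/\partial_DE_v(s)$ is smooth near $s_0$, with $\zeta(s_0)=0$ and $\partial_D\zeta(s_0)=1$. By (ii), for $(s,t)$ near $(s_0,0)$, the best ballot of the voter $u+tv$ is $B'$ if $t>\zeta(s)$, and $B$ if $t<\zeta(s)$.

\emph{The electorate.} Let $\rho=(1-\lambda)/(\kappa+\lambda)$, and define coordinates on states by
\[p=B+\rho(yD+z),\qquad z\in\ker\dd\zeta(s_0).\]
They do not depend on $\mu$. Given a small $\mu$, set
\[\sigma=\frac{s_0-\mu(B+\rho\theta D)}{1-\mu},\qquad u^0=u-\mu\rho\theta\,v,\qquad u^1=u^0+\mu\rho\,v .\]
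Then $\sigma$ is an interior tally and $s(p)=s_0+\mu\rho\big((y-\theta)D+z\big)$. By the description of best ballots,
\[R(s(p))=B+\clip(1-Y(p))\,D,\qquad\text{where}\quad Y(p)=\theta+\frac{\zeta(s(p))}{\mu\rho}.\]
So $\Phi$ has exactly the form of Lemma \ref{l:tent}, with $\varepsilon=0$. As $\mu\to0$, we have $Y\to y$ in $C^1(\Delta)$.

Near $s_0$ the winner is decided, almost everywhere, by a hyperplane through $s_0$, which is transverse to $D$ by (i). It is thus given by the sign of $y-\theta+\varphi(z)$, for a linear form $\varphi$ that does not depend on $\mu$. For small $\mu$, Lemma \ref{l:tent} applies to $\Phi$ and to all maps Lipschitz-close to it.

\emph{Nearby electorates.} In a nearby electorate, expected utilities still factor through $\pi$, and almost all strategic voters still choose $B$ or $B'$. The formula for $R$ holds with $Y=f_0/(f_0-f_1)$, where $f_i(p)=\partial_DE_{u^i}(s(p))$. This function depends continuously on the electorate in the $C^1$ norm, and so does the affine function deciding the winner. A change of inertia is absorbed in $\varepsilon$. Lemma \ref{l:tent} therefore still applies.
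\end{proof}

Every planar covariance has the form $\pi\Sigma\pi^{\mathsf T}$. Theorem \ref{t:main} now follows from Lemma \ref{l:junction}, Propositions \ref{p:brake} and \ref{p:electorate}, and Lemma \ref{l:entropy}.

\section{Usual voting rules}\label{s:usual}

One could suspect that Theorem \ref{t:main} needs peculiar beliefs. For the usual rules, this is not the case.

\begin{exem}\label{ex:simple}
Consider Approval Voting, Range Voting with finitely many grades, or a positional rule with weights $w_1\ge\dots\ge w_m$, where $w_1>w_m$. Near the uniform tally, all small score gaps can be realized. So there is an interior tally where $a,b,c$ are tied ahead of the others. It is a simple junction, where $\pi$ gives the scores $(x_a,x_b,x_c)$ up to a common constant.

For other ranked rules, take the rankings $abc$, $bca$ and $cab$ in equal shares, followed by the other candidates, and mix in a little of the uniform tally. Nearby, Maximin, Kemeny, Schulze and Ranked Pairs elect the one among $a,b,c$ whose defeat is weakest. Instant Run-Off, with or without a preliminary check for a Condorcet winner, eventually eliminates one of $a,b,c$, and each possibility gives a different winner. All these rules thus have a simple junction.
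\end{exem}

Say that a covariance $\Sigma$ is \emph{chaotic} for $W$ if the conclusion of Proposition \ref{p:electorate} holds for every $\lambda\in(0,1)$.

\begin{theomain}\label{t:usual}
Let $m\ge3$.
\begin{enumerate}
\item If $W$ has a simple junction, then almost every covariance is chaotic for $W$.
\item For Approval Voting, Range Voting and every positional rule other than Plurality, every covariance is chaotic.
\end{enumerate}
\end{theomain}

\begin{proof}
We check the hypothesis of Lemma \ref{l:far}.

1. For almost every $\Sigma$, no ray is orthogonal to another ray or to an edge of $K$. If two of the three sectors have angles larger than $90^\circ$, let $\tau$ be the ray between them. The point of the third sector nearest to $\tau$ is the origin, so $\xi=\tau$ and any edge facing $\tau$ will do.

Otherwise, two sectors are acute. Let $\tau,\tau',\tau''$ be their consecutive boundary rays, and let $e$ be an edge facing $\tau'$. As $\tau'$ is a positive combination of $\tau$ and $\tau''$, the edge $e$ faces one of these, say $\tau$. The third label for $\tau$ occupies the sector between $\tau'$ and $\tau''$. Its point nearest to $\tau$ is the projection of $\tau$ on $\tau'$, so $\xi$ is orthogonal to $\tau'$. Since $e$ faces $\tau'$, it is not parallel to $\tau'$, hence not orthogonal to $\xi$.

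2. Use the junction of Example \ref{ex:simple} and the ray spanned by $\tau=(1,1,0)$. The sector of $c$ is convex, so the nearest point is unique. Two edges facing $\tau$ cannot be parallel, so if there are two of them, one is not orthogonal to $\xi$ and we are done.

Suppose that a single edge faces $\tau$. The permutations of $a,b,c$ preserve $K$. The three images of a normal under cyclic permutations sum to zero and do not all vanish at $\tau$, so one of them is positive at $\tau$. The edges thus form a single orbit, and $K$ is a triangle. The edge facing $\tau$ is invariant under the exchange of $a$ and $b$, so its normal is $x_a+x_b-2x_c$. The vertices of $K$ are then $r\one_a,r\one_b,r\one_c$ for some $r>0$, and
\[\max_K\,(x_a+x_b-2x_c)=\max_K\,(x_a-x_c).\]
For Approval and Range Voting, the left side is twice the right side, a contradiction. For a positional rule the equality reads $w_1+w_2-2w_m=w_1-w_m$. Then $w_2=w_m$ and the rule is Plurality.
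\end{proof}

\begin{rema}
For Plurality, the null set left out by this proof contains the covariances that treat all candidates symmetrically. We make no claim about them.
\end{rema}

\section{Universality in Approval Voting}\label{s:approval}

We now consider Approval Voting with $m\ge3$ candidates and no committed voter. The inertia is $\lambda\in[0,1)$, so that the fully synchronous case is included.

\subsection{The possible responses to polls}

A poll is now a vector $r\in[0,1]^A$ of approval scores. Voters believe that the final scores will be $r_\alpha+\eta Z_\alpha$, where the $Z_\alpha$ are independent standard Gumbel variables. Then $\alpha$ wins with probability $P_\alpha=e^{r_\alpha/\eta}/\sum_\beta e^{r_\beta/\eta}$. The derivative of expected utility with respect to $r_\alpha$ is $P_\alpha(u_\alpha-\sum_\beta P_\beta u_\beta)/\eta$. A rational voter therefore approves of $\alpha$ when
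\begin{equation}\label{e:approve}
u_\alpha>\sum_{\beta\ne\alpha}\theta^\alpha_\beta u_\beta,\qquad\text{where}\quad\theta^\alpha_\beta=\frac{e^{r_\beta/\eta}}{\sum_{\gamma\neq\alpha}e^{r_\gamma/\eta}} .
\end{equation}
These ballots are sincere. At a poll without ties, they tend to those of Laslier's Leader Rule \cite{Las09} as $\eta\to0$.

Utilities matter only up to positive affine changes, so we place them on the unit sphere $S$ of $\{u\in\RR^A\mid\sum_\alpha u_\alpha=0\}$. A \emph{population} is a probability density $\rho$ with respect to the uniform probability on $S$. Its \emph{response} $R_\alpha(r)$ is the share of voters satisfying \eqref{e:approve}, and its Polling Dynamics is
\[\Psi(r)=\lambda r+(1-\lambda)R(r).\]

Call a map $F:\RR^A\to\RR^A$ \emph{rival-driven} if each $F_\alpha(x)$ depends only on the differences $x_\beta-x_\gamma$ with $\beta,\gamma\neq\alpha$. By \eqref{e:approve}, every response is rival-driven. We prove a converse, in which $\frac12$ denotes the constant vector.

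\begin{theomain}\label{t:approval}
Let $F:\RR^A\to\RR^A$ be smooth and rival-driven, let $Q\subset\RR^A$ be compact, and fix a tournament on $A$. For every small enough $\eta>0$, there is a smooth positive population $\rho_\eta$ whose majority relation is this tournament and whose response satisfies
\[R\big(\tfrac12+\eta x\big)=\tfrac12+\eta F(x)\qquad\text{for all }x\in Q.\]
Moreover $\rho_\eta$ tends to the uniform density in the $C^\infty$ topology as $\eta\to0$.
\end{theomain}

\begin{proof}
The \emph{hemispherical transform} of a function $\varphi$ on $S$ is
\[\mathcal{H}\varphi(n)=\int_{\langle u,n\rangle>0}\varphi(u)\,\dd u,\qquad n\in S.\]
It is a bijection of the space of smooth odd functions on $S$ \cite{Rub99}. When $S$ is a circle this is elementary, since $(\mathcal{H}\varphi)'(t)=\varphi(t+\frac\pi2)/\pi$ for odd $\varphi$.

At the poll $r=\frac12+\eta x$, let $n_\alpha(x)\in S$ be the unit vector in the direction of $\one_\alpha-\sum_{\beta\ne\alpha}\theta^\alpha_\beta\one_\beta$. It does not depend on $\eta$, and $R_\alpha(r)=\mathcal{H}\rho(n_\alpha(x))$. The map $n_\alpha$ is a diffeomorphism from the space of gaps between the rivals of $\alpha$ onto the open set
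\[S_\alpha=\{n\in S\mid n_\beta<0\text{ for all }\beta\neq\alpha\},\]
with inverse $x_\beta-x_\gamma=\log(n_\beta/n_\gamma)$. Since $F$ is rival-driven, $F_\alpha$ is a smooth function of $n_\alpha(x)$.

Points of $S_\alpha$ have a single positive coordinate, of index $\alpha$, while points of $-S_\alpha$ have a single negative one. As $m\ge3$, the $2m$ sets $\pm S_\alpha$ are pairwise disjoint. They also miss the points $n_{\alpha\beta}=(\one_\alpha-\one_\beta)/\sqrt2$, which have a zero coordinate. Using cutoff functions, we can thus construct a smooth odd function $f$ on $S$ such that $f(n_\alpha(x))=F_\alpha(x)$ for all $\alpha$ and all $x\in Q$, and $f(n_{\alpha\beta})=1$ whenever $\alpha$ beats $\beta$ in the tournament.

Set $\rho_\eta=1+\eta\mathcal{H}^{-1}f$. It has integral one, it is positive for small $\eta$, and $\mathcal{H}\rho_\eta=\frac12+\eta f$. This gives the required response. The share of voters preferring $\alpha$ to $\beta$ is $\mathcal{H}\rho_\eta(n_{\alpha\beta})$, which gives the required majority relation.
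\end{proof}

The set $Q$ is arbitrary, so the polls may range over any prescribed multiple of the error scale $\eta$.

\subsection{Arbitrary dynamics}

\begin{coro}\label{c:embed}
Let $f$ be a smooth map from a closed ball $\mathbb{D}\subset\RR^d$ to itself. For all small $\eta$, each of the following is achieved by a smooth population with any prescribed majority tournament.
\begin{enumerate}
\item With $d+2$ candidates and any given $\lambda\in[0,1)$, the map $\Psi$ has an invariant $d$-dimensional disc on which it is affinely conjugate to $f$.
\item With $2d+1$ candidates and $\lambda=0$, the action of $\Psi$ on score gaps is, in suitable affine coordinates, the map $(X,Y)\mapsto(f(Y),X)$ on $\mathbb{D}\times\mathbb{D}$.
\end{enumerate}
\end{coro}

\begin{proof}
Extend $f$ smoothly to $\RR^d$.

1. Let $\iota(X)=(X_1,\dots,X_d,-\sum_iX_i,0)\in\RR^A$. For each $\alpha$, the vector $X$ can be recovered from the gaps between the coordinates of $\iota(X)$ other than $\alpha$. Let $\pi_\alpha:\RR^A\to\RR^d$ be a linear function of these gaps with $\pi_\alpha\iota=\mathrm{id}$. Set $\tilde f=(f-\lambda\,\mathrm{id})/(1-\lambda)$, and apply Theorem \ref{t:approval} to $F_\alpha=\iota_\alpha\circ\tilde f\circ\pi_\alpha$ and $Q=\iota(\mathbb{D})$. Then $\Psi(\frac12+\eta\,\iota(X))=\frac12+\eta\,\iota(f(X))$.

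2. Name the candidates $a_1,\dots,a_d,b_1,\dots,b_d,c$. For a large constant $C$, use the coordinates $X_i=x_{a_i}-x_c$ and $Y_i=x_{b_i}-x_c+C$. Apply Theorem \ref{t:approval} to
\[F_{a_i}=f_i(Y),\qquad F_{b_i}=X_i-C,\qquad F_c=0,\]
on $Q=\{x\mid x_c=0,\ (X,Y)\in\mathbb{D}\times\mathbb{D}\}$. This suffices, since $R$ depends only on score gaps.
\end{proof}

In the second construction no $b_i$ ever wins. The winner is $c$ if all $X_i$ are negative, and otherwise it is the $a_i$ with the largest $X_i$.

\begin{exem}[A fair coin]
Take $d=1$, $\mathbb{D}=[-L,L]$ and $f(X)=L-2X^2/L$, and make $a_1$ the Condorcet winner and $c$ the Condorcet loser. The change of variable $X=-L\cos\pi t$ conjugates $f$ to the full tent map of $[0,1]$, and $X>0$ corresponds to $t>\frac12$. For uniform $t$, the signs along an orbit are thus independent fair coin tosses. The winners word interleaves the signs along the orbits of $X$ and of $f(Y)$. So for almost every initial poll with gaps in $\mathbb{D}\times\mathbb{D}$, each word of length $\ell$ in $a_1$ and $c$ has frequency $2^{-\ell}$, and $h_{\mathrm{KS}}=\log2$. The typical lead is of order $L\eta$, with $L$ as large as we wish.
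\end{exem}

The robustness in Theorem \ref{t:main} relies on the corners of the function $\clip$. We end by showing that robust chaos also occurs in smooth populations.

\begin{coro}\label{c:smooth}
With five candidates, $\lambda=0$ and $\eta$ small, there are a nonempty $C^2$-open set of populations and a nonempty open set of polls such that, for each of these populations and almost each of these polls, the winners word has positive entropy.
\end{coro}

\begin{proof}
We use three classical facts.
\begin{itemize}
\item Some smooth embedding $f$ of the disc into its interior has a nontrivial, topologically mixing hyperbolic attractor $\Lambda$ (Plykin's example). Such attractors persist under $C^1$-small perturbations, up to a conjugacy close to the identity \cite[Chapters 17--18]{KH95}.
\item A mixing hyperbolic attractor of a $C^2$ diffeomorphism carries a Bernoulli measure of full support, for which almost every point of the basin is generic \cite[Chapter 4]{Bow75}.
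\item The only joining of a Bernoulli system with a system of zero entropy is their product \cite{Fur67}.
\end{itemize}
After an affine change of coordinates, $\Lambda$ meets both $\{X_1,X_2<0\}$ and $\{X_1>\max(0,X_2)\}$. Apply the second part of Corollary \ref{c:embed}. The square of $(X,Y)\mapsto(f(Y),X)$ is $f\times f$, so $\Lambda\times\Lambda$ is a mixing hyperbolic attractor for the action of $\Psi$ on gaps.

The transform $\mathcal{H}$ commutes with rotations, hence is continuous in the $C^2$ norm. For all nearby populations the attractor therefore persists, its basin contains a fixed open set, and its Bernoulli measure charges both open sets $O_c$ and $O_{a_1}$ where $c$ and $a_1$ are strictly ahead.

Let $x$ be a generic point and $\omega$ its winners word, and suppose that $h_{\mathrm{KS}}(\omega)=0$. Take a limit of the empirical measures of $(x,\omega)$ under the product of $\Psi$ and the shift. It joins the Bernoulli measure with a measure of zero entropy, so it is a product. It gives no mass to the open set $O_c\times\{\text{first letter}\ne c\}$, which the orbit never visits. Hence the first letter is almost surely $c$. By the same argument it is almost surely $a_1$, a contradiction.
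\end{proof}

\section{Conclusion}

We have shown that no neutral polyhedral rule with three or more candidates guarantees predictable polls. Chaos needs only a small bloc of rational voters among committed ones, occurs at every inertia in $(0,1)$, and holds on an open set of electorates. In this sense, the conjecture of \cite{Klo20} is true for all these rules. In Approval Voting with Gumbel errors and enough candidates, rational voters can moreover reproduce any smooth self-map of a ball.

Our results do not estimate how large the set of chaotic electorates is, and all our examples are close races. Nor do they cover the particular map simulated in \cite{Klo20}. It remains open whether Theorem \ref{t:main} holds without inertia, and whether the covariance in it can be prescribed for every neutral rule. Plurality with symmetric errors is the first case to settle.

\end{document}
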